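# Converged GRASP rankings can be uncomputable just above unit defense load

Claude

*Autonomous unpublished manuscript*

## Abstract

GRASP ranks the arguments of a debate by iterating an attack–defense update and sorting the limiting strengths. Misra, Orvieto, Abebe and Cevher prove convergence when the attack load $\alpha\|W\|_1$ and the defense load $\beta\|D\|_1$ are at most $1/4$. We ask how far such a guarantee can reach. With a small enough attack load, their argument tolerates any defense load below $1$. We show that arbitrarily little above $1$, the iteration can carry out arbitrary computations. For the default defense $D=W^2$, the uniform start, and any rational $\alpha,\beta>0$ and damping $\gamma\in(0,1]$, deciding convergence is $\Pi^0_3$-complete. Even when convergence is promised, no algorithm can guarantee a fixed positive Kendall correlation with the converged ranking. There is also a single graph whose limiting strengths exist but are not all computable. These are worst-case results, for specially constructed bipartite graphs with rational weights.

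## 1 Introduction

Language models are often asked to judge debates, and different models return different verdicts. Misra et al. [1] propose asking the model only for pairwise attack scores. Their operator, GRASP, propagates these scores through the resulting graph, and arguments are ranked by their converged strengths. The appeal is that anyone holding the graph can check the ranking.

The supporting theorem [1, Theorem 3.1] requires attacks and defenses to be weak. Its authors point out that the condition is only sufficient, and their experiments go well beyond it. With their default parameters, the theorem allows each argument a total incoming attack weight of $0.25$. One argument in their case studies receives more than $4$. This raises the following question.

> **Research question.** Can the convergence theorem be extended to cover all graphs on which GRASP converges, and can the converged ranking be computed whenever it exists?

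Both answers are negative. We build attack graphs in which the gap between two arguments follows any prescribed computable sequence. With the default parameters, no argument in these graphs receives total attack weight above $1.3$.

The graph is the only freedom we have. The update rule and starting vector are fixed, all weights are nonnegative, and the defenses are dictated by the attacks. Moreover, to obtain hardness on *convergent* runs, a computation that never ends must leave all strengths convergent, while remaining able to reverse the ranking at any later time.

**Contributions.**

- We give a simulation theorem for GRASP with $D=W^2$ at any defense load bound above $1$. The same graph works for every damping (§3, Theorem 3.1).
- We deduce the exact degree of undecidability of convergence, and show that converged rankings cannot be approximated in the worst case (§3, Corollary 3.2).
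- We identify the mechanism: a pair of mutually attacking arguments that stores a real number (§4, Appendix B).

## 2 The GRASP Operator

### 2.1 Weighted Attack Graphs

A debate is a matrix $W\in[0,1]^{n\times n}$, where $W_{ij}$ is the weight with which $i$ attacks $j$. We use the default defense matrix of [1], $D=W^2$, without normalization. The norm $\|\cdot\|_1$ is the largest column sum. The *attack load* and *defense load* are
$$L_{\rm att}=\alpha\|W\|_1,\qquad L_{\rm def}=\beta\|D\|_1\le\beta\|W\|_1^2 .$$

### 2.2 The Update Rule

For a strength vector $s$, call $x=W^\top s$ the vector of *pressures*. The *run* of GRASP is
$$s^{(0)}=\mathbf 1,\qquad s^{(t+1)}=(1-\gamma)s^{(t)}+\gamma\,G(s^{(t)}),\qquad G(s)_j=\frac{1+\beta\sum_iW_{ij}x_i}{1+\alpha x_j}. \tag{1}$$
If the run has a limit $s^\infty$, the *converged ranking* sorts the arguments by $s^\infty$. The Kendall correlation of two rankings is the number of concordant pairs minus the number of discordant pairs, divided by the number of all pairs. Tied pairs count as neither.

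We call $W$ *$\eta$-admissible* if it is rational, its graph is bipartite and has no mutual attacks, and $\beta\|W\|_1^2\le1+\eta$. Such a graph is a two-sided debate. The diagonal of $W^2$ vanishes, so it makes no difference that the pseudocode of [1] deletes this diagonal.

## 3 Limits of Convergence Guarantees

A *program* will mean an algorithm that lists an infinite sequence $r_1,r_2,\dots$ of rationals in $[-1,1]$.

**Theorem 3.1.** *Fix rationals $\alpha,\beta,\eta>0$. There are an integer $n$, a constant $c_*>0$, and an algorithm that turns each program into an $\eta$-admissible $n\times n$ matrix $W$ with the following properties, for every $\gamma\in(0,1]$.*

*(a) The run is bounded. It converges if and only if $(r_k)$ converges.*

*(b) If $r_k\to1$, then $s_1^\infty-s_2^\infty\ge c_*$. If $r_k\to-1$, then $s_2^\infty-s_1^\infty\ge c_*$.*

*(c) If $\gamma$ is rational and $(r_k)$ converges to a noncomputable real, then $s_1^\infty$ is noncomputable.*

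*(d) Any number of further arguments can be appended effectively, preserving admissibility and (a)–(c), so that their limiting strengths are strictly decreasing if $r_k\to1$ and strictly increasing if $r_k\to-1$.*

**Corollary 3.2.** *Fix rationals $\alpha,\beta,\eta>0$ and a rational $\gamma\in(0,1]$.*

1. *For some fixed $n$, deciding whether the run converges on an $\eta$-admissible $n\times n$ matrix is $\Pi^0_3$-complete.*
2. *Let $\epsilon_0>0$. No algorithm returns, for every $\eta$-admissible matrix with a convergent run, a ranking whose Kendall correlation with the converged ranking is at least $\epsilon_0$.*
3. *Some $\eta$-admissible matrix has a convergent run with a noncomputable limiting strength.*

Here $\Pi^0_3$ is the class of statements of the form $\forall\exists\forall$ followed by a decidable condition. Convergence of a computable rational sequence is such a statement, so item 1 is the strongest hardness possible. It implies that convergence stays undecidable with an oracle for the halting problem. It also implies that every sufficient condition with checkable certificates misses infinitely many convergent graphs.

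For comparison, the contraction argument of [1], applied on a different cube, gives the following.

**Proposition 3.3.** *If $L_{\rm def}<1$ and $L_{\rm att}<(1-L_{\rm def})^2$, then for every $\gamma\in(0,1]$ the run converges at an explicit geometric rate.*

The graphs of Theorem 3.1 have $L_{\rm def}\le1+\eta$ and $L_{\rm att}\le\alpha\sqrt{(1+\eta)/\beta}$, and $\alpha$ may be as small as we like. So the defense constant $1/4$ of [1] can be raised to any number below $1$ if the attack constant is lowered. Above $1$, no positive attack constant guarantees convergence, or even makes the converged ranking computable. The proofs are in Appendix B.

## 4 Critical Pairs

Let two arguments with strengths $s_+,s_-$ attack each other with weight $w$. Under $D=W^2$, each also defends itself with weight $w^2$. Suppose both receive the same constant outside attack $Y$ and the same constant outside defense. We call the pair *critical* if
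$$\beta w^2=1+\alpha Y .$$
For a critical pair there is a constant $A>0$ with
$$G_\pm-s_\pm=\frac{A-\alpha w\,s_+s_-}{\beta w^2+\alpha w\,s_\mp}. \tag{2}$$
Every point of the hyperbola $\alpha ws_+s_-=A$ is an equilibrium, so the position along it serves as memory. Criticality needs $\beta w^2\ge1$, and this is the only substantial load in the construction.

**Computing.** An argument attacked by members of two pairs responds nonlinearly to their two gaps. Among four such arguments, one for each choice of members, the linear responses cancel and the product of the gaps remains. Weak attacks from these arguments make the gaps follow any chosen homogeneous quadratic system, to leading order.

**Converging.** We choose a system in which all gaps tend to zero while their ratios simulate a machine. The shrinking gaps act as a shrinking step size. This keeps the simulation accurate forever, whatever the damping.

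**Reading out.** One more critical pair adds up a signal proportional to the gaps. The gaps decay too slowly to be summable, so this pair can still move a fixed distance at arbitrarily late times.

A final copying step removes the mutual attacks without changing the run.

## 5 Conclusion and Discussion

Each GRASP step is an explicit rational calculation. Nevertheless, just above unit defense load, the existence of the limit is undecidable, and the ranking it defines cannot in general be computed. In this regime no stopping rule is correct on all convergent runs. An audit procedure that applies to all graphs must therefore refer to something other than the limit, such as the ranking after a stated number of steps.

**Limitations and Future Work.** Our graphs are large and exactly tuned. We make no claim about typical graphs produced by language models, unweighted graphs, or the normalized variants in [1]. An implementation with an iteration cap always terminates, and our results concern only its relation to the limit. We do not classify the loads with $L_{\rm def}\le1$ outside Proposition 3.3. The least number of arguments needed for undecidability is also left open.

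# Appendix

## A Related Work

**Convergence of gradual semantics.** Without defense, GRASP reduces to a weighted form of the h-categorizer [2], whose iteration converges on all finite attack graphs [3]. For semantics with both attack and support, the literature gives sufficient conditions based on contraction or monotonicity, together with divergence examples [4, 5, 6]. The theorem of [1] is a contraction condition of this kind.

**Hardness in argumentation.** Known hardness results include NP-completeness of inferring attacks from prescribed strengths [7]. Computability has been studied for extension semantics on infinite frameworks [8]. Our question concerns the evaluation of a given finite graph.

**Computation by dynamical systems.** Polynomial differential equations can simulate Turing machines [9], also on compact spaces [10], and so can replicator dynamics [11]. Bournez [12] studies computation by one polynomial field under a family of Euler steps. Stability of polynomial vector fields was recently shown to be undecidable [13, 14]. These results do not apply to the fixed rule (1).

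**Borrowed ideas.** Section B.2 adapts established methods to the error model we need. The two-phase iteration is due to Branicky [15], and its polynomial implementation follows [9, 16]. Reduction to degree two by adding monomials is classical, and stabilizing terms for it appear in [17]. Homogenization followed by passage to ratios is also classical. The hyperbola in (2) is the curve of period-two solutions of the scalar recurrence in [18] at its critical parameter.

**Positioning.** Our contribution is the realization of these dynamics inside GRASP at nearly unit load, together with the readout that turns a vanishing computation into a lasting difference in rank. We know of no earlier published undecidability result for evaluating a gradual semantics on finite graphs.

## B Proofs

### B.1 Preliminaries

We write $|\cdot|$ for the maximum norm and a superscript $+$ on a state variable for its next iterate. Constants, including those in $O(\cdot)$, may depend on $\alpha,\beta,\eta$ and on constants already chosen. **They never depend on the program, on time, or on $\gamma$.** The algorithm of Theorem 3.1 has finitely many such constants built in as rationals.

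We use three standard facts.

- Counter machines, with increment, decrement and zero test, can simulate a universal Turing machine [19].
- Finiteness of a computably enumerable set is $\Sigma^0_2$-complete [20]. Hence every $\Pi^0_3$ question reduces to asking whether all sets in a uniformly enumerable family $E_0,E_1,\dots$ are finite.
- Some program lists a sequence converging to a noncomputable real [21].

**Definition B.1.** A *$\delta$-solution* of $\dot z=f(z)$ from $z^0$ is a locally absolutely continuous curve on $[0,\tau_1]$ or $[0,\infty)$ with
$$z(0)=z^0,\qquad \int e^{\tau}\,|\dot z-f(z)|\,d\tau\le\delta .$$
We call $\dot z-f(z)$ its *defect*. A polynomial field $f$ with rational coefficients is a *generator* if from each program one can compute a rational $\delta\in(0,1]$ and a rational $z^0$ with $z^0_1=0$ such that:

1. every $\delta$-solution from $z^0$ satisfies $|z|\le1/4$;
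2. for every such solution on $[0,\infty)$, the coordinate $z_1$ converges if and only if $(r_k)$ does, and then $\lim z_1=\frac18\lim r_k$.

### B.2 A Quadratic Generator

Notation introduced in the next two proofs is local to them.

**Lemma B.2.** *A generator exists.*

*Proof.* **The machine.** Take a universal counter machine, started with the code $N$ of the program in one counter and zero in the others. Add two real registers, initially zero, with instructions $\mathsf{acc}\leftarrow(\mathsf{acc}\pm1)/2$ and $\mathsf{out}\leftarrow\mathsf{acc}$. For $k=1,2,\dots$, the machine computes $r_k$, uses $k$ instructions of the first kind to bring $\mathsf{acc}$ within $2^{1-k}$ of $r_k$, and copies it to $\mathsf{out}$. The signs depend only on $r_k$, since the old value of $\mathsf{acc}$ contributes at most $2^{-k}$.

Encode a configuration by a vector $U$ listing $\mathsf{out}$, $\mathsf{acc}$, the indicator vector of the current instruction, and $2^{-c}$ for each counter value $c$. Call the last two groups the *tested* coordinates. One step is $F(U)=F_I(U)$, where $I$ is the set of tested coordinates above $3/4$. The affine map $F_I$ sets the indicators to constants, multiplies each counter coordinate by $\frac12$, $1$ or $2$, and performs the register instruction, if any. Put $F_I=0$ for invalid patterns $I$.

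Let $U_i$ be the exact orbit. Suppose $\tilde U_0=U_0$ and
$$|\tilde U_{i+1}-F(\tilde U_i)|\le 2^{-N}4^{-i}/100. \tag{3}$$
Counter coordinates of $U_{i+1}$ are at least $2^{-N-i-1}$, so their relative errors add up to at most $0.04$. By induction, $|\tilde U_i-U_i|\le0.04$ and both sequences use the same branches. The error in $\mathsf{acc}$ is halved infinitely often and receives summable increments, so it tends to zero. The same follows for $\mathsf{out}$, which is overwritten infinitely often.

**The equations.** Use a second vector $V$, a gain $R$ and a clock $(\mathsf c,\mathsf s)$. Introduce one *gate* variable $g$ for each of the affine forms
$$L_k=10\,(U_k-3/4)\quad(k\text{ a tested coordinate}),\qquad L_\pm=\pm4\mathsf s-2 .$$
With $P=\sum_I\prod_{k\in I}g_k\prod_{k\notin I}(1-g_k)\,F_I(U)$, and primes denoting $d/dT$, consider
$$\begin{gathered}
R'=1,\qquad \mathsf c'=-\mathsf s,\qquad \mathsf s'=\mathsf c,\\
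V'=Rg_+(P-V),\qquad U'=Rg_-(V-U),\qquad g'=g(1-g)\,(RL)'.
\end{gathered}$$
Here $L$ is the form belonging to $g$, and $(RL)'$ is expanded using the other equations. Every right side has degree at most two in $R$. Take $1/R$ as a variable in place of $R$ and multiply all right sides by $R^{-2}$. This gives a polynomial field in a new time $\tau$.

Let $T_0=2N+T_*$ for a large integer constant $T_*$, and let $\delta=3^{-41T_0}$. Start from $R=T_0$, $U=V=U_0$ and $(\mathsf c,\mathsf s)=(1,0)$. Choose rational initial gates with $|\operatorname{logit}g-RL|\le\frac12$, where $\operatorname{logit}g=\log\frac g{1-g}$.

**Gain, clock and gates.** Take a $\delta$-solution with defect $\Delta$, and define $T=T_0+\int_0^\tau R^{-2}$. Work on the maximal initial interval on which
$$|R-T|\le1,\qquad |U|,|V|,|\mathsf c|,|\mathsf s|\le2,\qquad|\operatorname{logit}g-RL|\le1 . \tag{4}$$
There $d\tau/dT=R^2\ge40$, so $\int e^{40T}|\Delta|\,d\tau\le e^{-T_0}$. Also $|L|\le27.5$, so $1/(g(1-g))=O(e^{28T})$.

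The $\tau$-derivatives of $R-T$ and of $\operatorname{logit}g-RL$ are therefore $O(e^{28T}|\Delta|)$. These quantities change by $O(e^{-T_0})$ in total. The clock is a perturbed rotation, so it stays within $O(e^{-T_0})$ of $(\cos(T-T_0),\sin(T-T_0))$.

**One period.** Put $T_i=T_0+2\pi i$, $\tilde U_i=U(T_i)$ and $\epsilon_i=e^{-T_i/2}$. Assume (3) for the earlier periods, and $|V(T_i)|\le1.1$.

During the first half of $[T_i,T_{i+1}]$ we have $L_-\le-1$. Thus $Rg_-=O(\epsilon_i)$ and $U=\tilde U_i+O(\epsilon_i)$. Each $L_k$ then has the correct sign and modulus at least $1$, which gives $P=F(\tilde U_i)+O(\epsilon_i)$.

On a subinterval of length $1$ we have $\mathsf s\ge3/4$ and hence $g_+\ge1/2$. So $\int Rg_+\,dT\ge(T_i-1)/2$. By variation of constants, $V$ stays within $O(\epsilon_i)$ of the segment from $V(T_i)$ to $F(\tilde U_i)$, and ends within $O(\epsilon_i)$ of the latter.

During the second half, the same estimates hold $V$ fixed up to $O(\epsilon_i)$ and move $U$ to it along a segment, again up to $O(\epsilon_i)$. Hence
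$$|\tilde U_{i+1}-F(\tilde U_i)|=O(e^{-T_*/2}e^{-N}e^{-\pi i}).$$
For large $T_*$ this gives (3) and $|V(T_{i+1})|\le1.1$.

All inequalities in (4) remain strict, so they hold on the whole domain. On an infinite domain, $d\tau\le(T+1)^2dT$ forces $T\to\infty$. The $\mathsf{out}$ coordinate then converges exactly when $(r_k)$ does, and to the same limit. Dividing all variables and $\delta$ by $8$ gives a generator. ∎

**Lemma B.3.** *There is a generator of degree at most two whose first component is affine.*

*Proof.* Let $f$ be a generator. Introduce a variable $y_m$ for each nonconstant monomial $m$ of degree at most $\deg f$, with $y_{z_i}=z_i$. For a polynomial $h$ of at most this degree, let $\bar h(y)$ be the affine form obtained by replacing its monomials by their variables. For each $m$ of degree at least two, fix a factorization $m=z_im'$. Set
$$\dot z_l=\bar f_l(y),\qquad \dot y_m=\sum_l\overline{\partial_lm}(y)\,\bar f_l(y)-K(y_m-z_iy_{m'}),\qquad y_m(0)=m(z^0).$$

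Take a $\delta'$-solution with defect $\Delta$, and put $E_m=y_m-m(z)$. While $|y|\le1/2$,
$$\dot E_m=-K(E_m-z_iE_{m'})+O(|E|+|\Delta|),$$
with a constant independent of $K$. Since $|z_i|\le1/2$, a large integer $K$ gives $\frac d{d\tau}|E|\le-2|E|+O(|\Delta|)$ almost everywhere. Integrating against $e^\tau$ yields
$$\sup e^\tau|E|+\int e^\tau|E|\,d\tau=O(\delta').$$
Thus $z$ is an $O(\delta')$-solution for $f$. Let $\delta'$ be a small fixed rational multiple of $\delta$. Then $|z|\le1/4$ and $|E|\le1/8$, so $|y|\le1/4$ throughout. Both properties of a generator follow. ∎

Fix such a field $f$ on $\mathbb R^d$. For $p=(p_0,\dots,p_d)$, define the quadratic forms
$$Q_0(p)=-3p_0^2,\qquad Q_j(p)=p_0^2\,f_j(p_1/p_0,\dots,p_d/p_0)-3p_0p_j\quad(1\le j\le d). \tag{5}$$
Choose rationals $c_{jkl}\in[-1,1]$ so that $\sum_{k,l}c_{jkl}p_kp_l$ is the same positive multiple of $Q_j(p)$ for all $j$. For a given program, take $z^0$ and $\delta$ from Definition B.1. Put $z_0^0=1$ and $\epsilon=\epsilon_*\delta$. The small rational constant $\epsilon_*>0$ is chosen last.

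### B.3 The Core Graph

Until Section B.6 we allow mutual attacks and weights above $1$.

Choose a rational $w>0$ with $\beta w^2$ slightly above $1$, so that
$$Y^*:=(\beta w^2-1)/\alpha>0,\qquad\beta(w+2Y^*)^2\le1+\eta .$$
Choose a rational $s^*>0$ so that the number $X^*$ defined by
$$\alpha w(s^*)^2=1+\beta(wY^*+X^*)$$
lies in $(0,wY^*/2)$. Define
$$\psi(\zeta)=\frac{1+\beta w(ws^*+Y^*-w\zeta)}{1+\alpha w(s^*+\zeta)} .$$
Its numerator decreases and its denominator increases, both being affine and positive at $0$. Hence $\psi''(0)>0$. For a small rational $\kappa>0$, put
$$Y_c=Y^*-\kappa\psi(0),\qquad X_c=X^*-\kappa ws^*,\qquad b=\frac{2X_c}{3w}<\frac{Y^*}3 .$$

The core has four kinds of arguments.

- The **anchor** is unattacked. It has strength $1$ and pressure $0$.
- Two **seeds** are attacked by the anchor with weights $w$ and $w/2$. Their $G$-values are the constants $g_1=1/(1+\alpha w)$ and $g_2=1/(1+\alpha w/2)$.
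- For $0\le j\le d$, the **twins** $j^+$ and $j^-$ attack each other with weight $w$.
- There are $H=4(d+1)^2$ **mixers** $(k,l,\sigma,\sigma')$, with $0\le k,l\le d$ and $\sigma,\sigma'=\pm1$. Each is attacked by $k^\sigma$ and $l^{\sigma'}$ with weight $w/2$ each. The weights add if these twins coincide.

The mixer $(k,l,\sigma,\sigma')$ attacks $j^\pm$ with weight $\frac\kappa H(1\mp\sigma\sigma'c_{jkl})$. The two seeds and the anchor attack $j^\pm$ with respective weights
$$\bigl(b,\ b,\ Y_c-(g_1+g_2)b\bigr)\ \mp\ \epsilon z_j^0\,\frac{(-1,\ 2,\ g_1-2g_2)}{1+g_1-2g_2}. \tag{6}$$
The denominator is positive by strict convexity of $1/(1+\alpha x)$.

Under the weights (6), the three $G$-values sum to $Y_c$ and the three pressures sum to $X_c$, for every $\epsilon$. The $\epsilon$-term changes the total weight by $\mp\epsilon z_j^0$. For small $\kappa$ and then small $\epsilon_*$, all weights are nonnegative, and each twin receives weight less than $2Y^*$ from outside its pair.

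**Coordinates.** Write the strength of $j^\pm$ as $m_j\pm u_j$. Write the part of its pressure that comes from outside the pair as $Y\mp v_j$. Taking weighted sums of (1) over these attackers gives
$$Y^+=(1-\gamma)Y+\gamma\Bigl(Y_c+\frac\kappa H\sum G_{(k,l,\sigma,\sigma')}\Bigr),\qquad v^+=(1-\gamma)v+\gamma\Phi, \tag{7}$$
where $\Phi_j=\frac\kappa H\sum\sigma\sigma'c_{jkl}\,G_{(k,l,\sigma,\sigma')}$ and both sums run over all mixers.

Initially $m_j=1$, $u=0$ and $v_j=\epsilon z_j^0$. The initial value of $Y$ lies in $(0,2Y^*)$ and depends on neither $j$ nor $\epsilon$. So one variable $Y$ serves all pairs. Put
$$y=(m_0,\dots,m_d,Y),\qquad y^*=(s^*,\dots,s^*,Y^*),\qquad \xi=wu+v,\qquad \nu=|\xi|+|v| .$$

**Twins.** The pressure of $j^\pm$ is $wm_j+Y\mp\xi_j$. The pressure of a mixer is a function of $\sigma$ plus a function of $\sigma'$, so its sum against $\sigma\sigma'$ vanishes. Hence the outside attackers of every twin have the same weighted pressure,
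$$X=X_c+\frac{\kappa w}{d+1}\sum_km_k .$$
It follows that
$$G_{j^\pm}=\frac{A_j\pm\beta w\xi_j}{B_j\mp\alpha\xi_j},\qquad A_j=1+\beta(w^2m_j+wY+X),\quad B_j=1+\alpha(wm_j+Y).$$
The mean of these two values is $A_j/B_j+O(\xi_j^2)$. Half their difference is $(\alpha A_j+\beta wB_j)\xi_j/(B_j^2-\alpha^2\xi_j^2)$.

**Mixers.** Fix $k,l$, and treat $(u_k,v_k)$ and $(u_l,v_l)$ as independent variables, even if $k=l$. The sum $\sum_{\sigma,\sigma'}G_{(k,l,\sigma,\sigma')}$ is even in each of them. The sum $\sum_{\sigma,\sigma'}\sigma\sigma'G_{(k,l,\sigma,\sigma')}$ is odd in each, so it is a bilinear form with coefficients smooth in $y$, plus $O(\nu^4)$.

At $y=y^*$ and $v=0$, the mixer has $G$-value $\psi\bigl((\sigma u_k+\sigma'u_l)/2\bigr)$. The coefficient of $u_ku_l$ at $y^*$ is therefore $\psi''(0)>0$.

**The reduced system.** For bounded $y\ge0$ and small $\nu$, we have shown that
$$\begin{aligned}
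y^+&=(1-\gamma)y+\gamma S(y)+O(\gamma\nu^2),\\
\xi_j^+&=\bigl(1-\gamma+\gamma\lambda_j(y)\bigr)\xi_j+\gamma\Phi_j+O(\gamma\nu^3),\\
\Phi&=\mu\,Q(\xi)+O\bigl(\nu|v|+\nu^2|y-y^*|+\nu^3\bigr).
\end{aligned} \tag{8}$$
Here $\mu>0$ is a rational constant, $S$ is the undamped update of $y$ at $u=v=0$, and
$$\lambda_j=w(\alpha A_j+\beta wB_j)/B_j^2>0 .$$
At $y^*$ we have $B_j=\beta w^2+\alpha ws^*$ and $A_j=s^*B_j$. Thus $S(y^*)=y^*$ and $\lambda_j(y^*)=1$.

### B.4 Dynamics of the Core

**Lemma B.4 (Symmetric part).** *For small $\kappa$, there is a box $\mathcal K$ that contains $y^*$ and the initial $y$ and that $S$ maps into its interior. In a metric on $\mathcal K$ equivalent to the norm, $(1-\gamma)\,\mathrm{id}+\gamma S$ is $(1-c_0\gamma)$-Lipschitz, for a constant $c_0\in(0,\frac12]$.*

*Proof.* At $\kappa=0$, the last component of $S$ is the constant $Y^*$, and
$$S_j=\frac{1+\beta(wY+X^*)+\beta w^2m_j}{1+\alpha Y+\alpha wm_j}.$$
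For $m_j>0$ and $Y\in[0,2Y^*]$, these values lie in a compact subinterval of $(0,\infty)$. Take $0<m_-<m_+$ with this interval and $1$ strictly between them. Let $\mathcal K=[m_-,m_+]^{d+1}\times[0,2Y^*]$.

The derivative $\partial\log S_j/\partial\log m_j$ is a difference of two numbers in $(0,1)$, so its modulus is uniformly below $1$ on $\mathcal K$. Use the maximum metric in the coordinates $(\log m_0,\dots,\log m_d,KY)$. For large $K$, every row of the Jacobian of $S$ has absolute sum uniformly below $1$. This bound and the inclusion $S(\mathcal K)\subset\operatorname{int}\mathcal K$ persist for small $\kappa$.

In these coordinates, each row of the damped Jacobian is a convex combination of a unit row and the corresponding row for $S$. The latter has weight at least $\gamma m_-/m_+$. The box is convex in these coordinates, which proves the claim. ∎

Fix $\kappa$ and put $\omega_t=(1-c_0\gamma)^t$, so that $\sum_{r\ge t}\gamma\omega_r=\omega_t/c_0$. Let $\bar y_t$ be the orbit for $\epsilon=0$. Then $\bar y_t=y^*+O(\omega_t)$. All its coordinates $m_j$ are equal, so $\bar\lambda_t=\lambda_j(\bar y_t)$ does not depend on $j$. Define
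$$M_t=\prod_{r\ge t}(1-\gamma+\gamma\bar\lambda_r),\qquad p_t=\mu M_t\,\xi_t .$$
Since $\bar\lambda_r=1+O(\omega_r)$ is bounded away from zero, $\log M_t=O(\omega_t)$.

**Lemma B.5 (Quadratic dynamics).** *There is a constant $\epsilon_1>0$ such that, if $|p_r|\le\epsilon_1$ for all $r\le t$, then*
$$|y_t-\bar y_t|=O(|p_t|^2),\qquad|v_t|=O(|p_t|^2+\omega_t|p_t|),$$
$$p_{t+1}=p_t+\gamma Q(p_t)+O\bigl(\gamma|p_t|^2(|p_t|+\omega_t)\bigr). \tag{9}$$

*Proof.* We show inductively that $y_t\in\mathcal K$ and
$$\operatorname{dist}(y_t,\bar y_t)\le C_1|p_t|^2,\qquad|v_t|\le C_1|p_t|^2+C_0\,\omega_t|p_t| .$$
Take a constant $C_0\ge1/(\mu M_0)$, which settles $t=0$. We will choose $C_1$ large and then $\epsilon_1\le1/C_1$ small.

The inductive bounds give $\nu_t+|y_t-\bar y_t|=O(|p_t|)$, with a constant independent of $C_1$. By (8), $\Phi=O(|p_t|^2)$ and
$$p_{t+1}=p_t+\gamma\mu M_{t+1}\bigl(\Phi+O(\nu_t|y_t-\bar y_t|+\nu_t^3)\bigr). \tag{10}$$
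So $|p_{t+1}|\ge(1-c_0\gamma/4)|p_t|$ for small $\epsilon_1$. Also $y_{t+1}\in\mathcal K$, because $S$ maps into the interior. For large $C_1$, Lemma B.4 gives
$$\operatorname{dist}(y_{t+1},\bar y_{t+1})\le(1-c_0\gamma)C_1|p_t|^2+O(\gamma|p_t|^2)\le(1-c_0\gamma/2)C_1|p_t|^2\le C_1|p_{t+1}|^2 .$$
The bound on $v_{t+1}$ follows from (7) in the same way, using $(1-\gamma)\omega_t|p_t|\le\omega_{t+1}|p_{t+1}|$. This completes the induction. Substituting these bounds and the last line of (8) into (10) gives (9). ∎

Define the amplitude, the ratios and the simulated time by
$$a_t=p_{t,0},\qquad z_{t,j}=\frac{p_{t,j}}{a_t}=\frac{\xi_{t,j}}{\xi_{t,0}}\quad(1\le j\le d),\qquad\tau_t=\sum_{r<t}\gamma a_r .$$
At $t=0$, the ratios equal $z^0$ exactly, and $0<a_0=\mu M_0\epsilon=O(\epsilon)$.

**Lemma B.6 (Simulation).** *For small $\epsilon_*$, the polygon through the points $(\tau_t,z_t)$ is a $\delta$-solution for $f$ on $[0,\infty)$. Moreover $0<a_t\le2a_0$, $a_t\to0$, and $\sum_{r\ge t}\gamma a_r^2=O(a_t)$. All strengths in the core converge.*

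*Proof.* Suppose $0<a_r\le2a_0$ and $|z_r|\le1$ for all $r\le t$. Then $|p_r|=a_r\le\epsilon_1$. For these $r$, (5) and (9) give
$$\begin{aligned}
\log(a_{r+1}/a_r)&=-3\gamma a_r+O\bigl(\gamma a_r(a_r+\omega_r)\bigr),\\
z_{r+1}-z_r&=\gamma a_rf(z_r)+O\bigl(\gamma a_r(a_r+\omega_r)\bigr).
\end{aligned} \tag{11}$$
We have $\sum_r\gamma a_r\omega_r=O(a_0)$. For small $a_0$, summing the first line gives
$$\tfrac12e^{-4(\tau_{r'}-\tau_r)}\le a_{r'}/a_r\le2e^{-2(\tau_{r'}-\tau_r)}\qquad(r\le r'\le t+1). \tag{12}$$
On $[\tau_r,\tau_{r+1}]$, the polygon has defect $O(a_r+\omega_r)$. By (12), its weighted defect up to $\tau_{t+1}$ is at most a constant times
$$\sum_r\gamma a_re^{\tau_r}(a_r+\omega_r)\le2a_0\sum_r(\tau_{r+1}-\tau_r)e^{-\tau_r}+2a_0\sum_r\gamma\omega_r=O(\epsilon).$$
For small $\epsilon_*$ this is at most $\delta$. Definition B.1 then gives $|z_{t+1}|\le1/4$, and (12) gives $0<a_{t+1}\le2a_0$. So the hypothesis holds for all $t$.

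If $\tau_t$ were bounded, (12) would bound $a_t$ away from zero, contradicting the definition of $\tau_t$. Hence $\tau_t\to\infty$. The upper bound in (12) now gives $a_t\to0$ and the tail estimate.

By Lemma B.5, $y_t\to y^*$ and $u_t,v_t\to0$, so the twins converge. Every other core argument has a convergent $G$-value, and therefore a convergent strength. ∎

### B.5 The Output Pair

Since $f_1$ is affine, there is a rational vector $\ell$ with $a_tf_1(z_t)=\ell\cdot p_t$. Add two arguments $o^+,o^-$ that attack each other with weight $w$ and do not attack the core. The twin $j^\sigma$ attacks $o^\pm$ with weight $\kappa'(1\mp\sigma\chi\ell_j)$. The anchor attacks both with weight $Y^*-2(d+1)\kappa's^*$.

Fix a rational $\kappa'>0$ so small that the last weight is positive and each $o^\pm$ receives weight at most $2Y^*$ from the core. The rational $\chi\in(0,1]$, with $\chi|\ell|\le1$, is fixed below. Put
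$$\theta=\frac{2\kappa'\chi}{\mu w},\qquad\iota_t=\theta\,\ell\cdot p_t=O(a_t).$$

The core contributes
$$Y^*+2\kappa'\sum_j(m_j-s^*)\mp2\kappa'\chi\,\ell\cdot u$$
to the pressure of $o^\pm$. The weighted pressure of its core attackers is
$$2\kappa'\sum_j(wm_j+Y)\pm2\kappa'\chi\,\ell\cdot\xi .$$
Let $s_\pm$ be the strengths of $o^\pm$. Lemmas B.5 and B.6 give
$$G_{o^\pm}=\frac{A+\beta w^2s_\pm\pm2\beta w\,\iota_t+O(a_t^2+\omega_t)}{B(s_\mp)\mp\alpha\,\iota_t+O(a_t^2+\omega_t)},\qquad B(s)=\beta w^2+\alpha ws, \tag{13}$$
where $A=1+\beta\bigl(wY^*+2(d+1)\kappa'(ws^*+Y^*)\bigr)$. Define
$$\rho=\log\frac{B(s_+)}{B(s_-)},\qquad q=\alpha ws_+s_--A .$$
These are smooth coordinates near the point $\rho=q=0$.

**Lemma B.7 (Readout).** *For suitable $\chi$ and small $\epsilon_*$, the following holds. There is a fixed computable function $\phi$, defined near $0$, with $\phi(0)=0$ and $\phi'>0$, and there is a time $t_1$ such that for $t_1\le t\le t'$,*
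$$\phi(\rho_{t'})-\phi(\rho_t)=\theta\,(z_{t',1}-z_{t,1})+O(a_t+\omega_t+q_t^2), \tag{14}$$
$$|\phi(\rho_t)-\theta z_{t,1}|\le\theta/16 . \tag{15}$$
*Moreover $q_t\to0$.*

*Proof.* **The unforced pair.** First drop $\iota_t$ and the error terms from (13), which gives (2). A damped step multiplies both $B(s_+)$ and $B(s_-)$ by
$$1-\frac{\gamma\alpha wq}{B(s_+)B(s_-)} .$$
So it preserves $\rho$ exactly. It multiplies $q$ by
$$1-\gamma\Bigl(\frac{\alpha ws_+}{B(s_+)}+\frac{\alpha ws_-}{B(s_-)}+O(|q|)\Bigr).$$
Each fraction lies in $(0,1)$. On a fixed small neighborhood $\mathcal U=\{|\rho|,|q|\le\rho_*\}$, this factor thus has modulus at most $1-c_1\gamma$, for a constant $c_1\in(0,1)$.

**The forced pair.** Increasing $\iota$ raises $G_{o^+}$ and lowers $G_{o^-}$. Evaluate $\nabla\rho\cdot\partial_\iota G$ at $q=\iota=0$, without the error terms. This gives an explicit smooth positive function $\Gamma(\rho)$, which does not depend on $\chi$. Put $\phi(\rho)=\int_0^\rho1/\Gamma$, and fix $\chi$ so small that
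$$[-\theta,\theta]\subset\phi\bigl([-\rho_*/2,\rho_*/2]\bigr).$$

While $|\rho_t|\le\rho_*/2$ and $a_t,\omega_t,|q_t|$ are small, the next point lies in $\mathcal U$. Taylor expansion about the unforced step gives
$$\begin{aligned}
|q_{t+1}|&\le(1-c_1\gamma)|q_t|+O\bigl(\gamma(a_t+\omega_t)\bigr),\\
\phi(\rho_{t+1})-\phi(\rho_t)&=\gamma\iota_t+O\bigl(\gamma(a_t^2+\omega_t+q_t^2)\bigr).
\end{aligned} \tag{16}$$
In the second line we used $a_t|q_t|\le a_t^2+q_t^2$.

By convexity, the first line implies $q_{t+1}^2\le(1-c_1\gamma)q_t^2+O(\gamma(a_t^2+\omega_t))$. Summing and using Lemma B.6,
$$\sum_{r=t}^{t'-1}\gamma\,(a_r^2+\omega_r+q_r^2)=O(a_t+\omega_t+q_t^2).$$
By (11), $\gamma\iota_r=\theta(z_{r+1,1}-z_{r,1})+O(\gamma(a_r^2+\omega_r))$. Summing the second line of (16) proves (14) for as long as the stated smallness conditions hold.

**Entering and staying in $\mathcal U$.** For $\epsilon=0$ the two output strengths are equal. Their common $G$-value is a ratio of affine functions of their strength, with coefficients bounded above and away from zero. So this strength stays in a fixed compact subinterval of $(0,\infty)$. Its update is
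$$s\mapsto(1-\gamma)s+\gamma\,\frac{A+\beta w^2s}{B(s)}+O(\gamma\omega_t).$$
As in Lemma B.4, the map without the error term contracts $\log s$ by a factor $1-c_2\gamma$, with $c_2>0$. Thus $\rho_t=0$, and $q_t\to0$ as $\gamma t\to\infty$, uniformly in $\gamma$.

Take $t_1=\lceil T_1/\gamma\rceil$ with $T_1$ a large constant. The weights change by $O(\epsilon)$ when $\epsilon$ is switched on, and (1) is $(1+O(\gamma))$-Lipschitz on bounded sets. By Gronwall's inequality, the state at $t_1$ changes by $O(\epsilon)$, with a constant depending on $T_1$. Likewise $z_{t_1,1}=O(\epsilon)$, by (11) and $z^0_1=0$.

Choosing $T_1$ and then $\epsilon_*$, we can therefore make $|\rho_{t_1}|$, $|q_{t_1}|$, $|z_{t_1,1}|$, $\omega_{t_1}$ and $\sup_ta_t$ as small as we wish. Now induct on $t\ge t_1$. The first line of (16) keeps $q_t$ small. Equation (14), started at $t_1$, gives (15). Since $|z_{t,1}|\le1/4$, (15) keeps $|\rho_t|\le\rho_*/2$. Finally, (16) and $a_t+\omega_t\to0$ give $q_t\to0$. ∎

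### B.6 Proofs of the Results in Section 3

**Proof sketch.** The core always converges, while its ratios run the program. The output pair approaches its hyperbola of equilibria, and its position there follows the program's output. It remains to make the graph admissible and read off each claim.

*Proof of Theorem 3.1.* All column sums are at most $w+2Y^*$. Fix an integer $J\ge w+2Y^*$. Replace each argument by $J$ copies in each of four cyclically ordered layers. For an attack of weight $W_{ij}$, let every copy of $i$ attack every copy of $j$ in the next layer with weight $W_{ij}/J$.

Column sums are unchanged. By induction in (1), each copy has the strength and pressure of its original at all times. The new graph is bipartite, has no mutual attacks, and has weights in $[0,1]$. It is therefore $\eta$-admissible, and its size does not depend on the program. Number a copy of $o^+$ first and a copy of $o^-$ second.

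(a) The core converges, and the output pair eventually stays in $\mathcal U$, so the run is bounded. Since $q_t\to0$, the run converges exactly when $\rho_t$ does. The error in (14) tends to zero uniformly in $t'\ge t$. Hence $\rho_t$ converges exactly when $z_{t,1}$ does. By Lemma B.6 and Definition B.1, this happens exactly when $(r_k)$ converges.

(b) If $r_k\to\pm1$, then $z_{t,1}\to\pm1/8$, and (15) gives $\pm\phi(\rho_\infty)\ge\theta/16$. So $\pm(s_+^\infty-s_-^\infty)$ is bounded below by a positive constant.

(c) Suppose $s_+^\infty$ is computable. Then so are $s_-^\infty=A/(\alpha ws_+^\infty)$ and $\phi(\rho_\infty)$. Letting $t'\to\infty$ in (14), and using $a_t=O(\xi_{t,0})$, gives
$$\tfrac18\lim r_k=\frac{\xi_{t,1}}{\xi_{t,0}}+\frac{\phi(\rho_\infty)-\phi(\rho_t)}\theta+O(\xi_{t,0}+\omega_t+q_t^2).$$
For rational $\gamma$ the run can be computed exactly. The error bound is then computable and tends to zero. So $\lim r_k$ is computable.

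(d) Take rationals $0<\zeta_1<\dots<\zeta_L<1$. Append an argument for each $\zeta=\zeta_i$. It is attacked by each first-layer copy of $o^+$ with weight $\zeta w/J$, and by each first-layer copy of $o^-$ with weight $(1-\zeta)w/J$. It attacks nothing, so admissibility and (a)–(c) are preserved.

On a convergent run, the pressure of $o^\pm$ tends to $ws_\mp^\infty+Y^*$. The new argument thus has limiting strength
$$\frac{1+\beta w\bigl(Y^*+w(\zeta s_-^\infty+(1-\zeta)s_+^\infty)\bigr)}{1+\alpha w\bigl(\zeta s_+^\infty+(1-\zeta)s_-^\infty\bigr)} .$$
This is strictly decreasing in $\zeta$ if $s_+^\infty>s_-^\infty$, and strictly increasing if $s_+^\infty<s_-^\infty$. Now apply (b). ∎

*Proof of Corollary 3.2.* (1) The Cauchy condition places convergence in $\Pi_3^0$. For hardness, enumerate sets $E_0,E_1,\dots$ in parallel. List a $0$ at every stage of the enumeration, and list $2^{-i}$ whenever a new element enters $E_i$. This sequence converges exactly when every $E_i$ is finite. Apply Theorem 3.1(a).

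(2) Given a Turing machine, put $r_k=1$ if it halts within $k$ steps, and $r_k=-1$ otherwise. The resulting run always converges. Append $L$ arguments as in (d), with $2n/(n+L-1)<\epsilon_0$. The pairs that involve an original argument then form a fraction less than $\epsilon_0$ of all pairs.

A ranking with Kendall correlation at least $\epsilon_0$ must therefore have more concordant than discordant pairs among the appended arguments. It reveals which of their two opposite orders is correct, and so decides whether the machine halts.

(3) Apply Theorem 3.1(c) to Specker's sequence. ∎

*Proof of Proposition 3.3.* The cube $[0,1/(1-L_{\rm def})]^n$ contains $\mathbf 1$ and is mapped into itself by $G$. On this cube, each row of the Jacobian of $G$ has absolute sum at most
$$\Lambda=L_{\rm def}+\frac{L_{\rm att}}{1-L_{\rm def}}<1 .$$
The damped map is thus a contraction with factor $1-\gamma(1-\Lambda)$. ∎
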